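# Frugal Market Equilibria in Fog Computing: Indivisible Requests and the Exact Domain of the Eisenberg–Gale Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Le and Bhargava showed that one convex program captures all non-wasteful and frugal equilibria of a fog market with divisible requests and capped sum-of-Leontief utilities. We determine how far this theorem extends when a service may have any compact menu of configurations, so that its utility need be neither concave nor continuous. Call a service *scalable* if its least cost of reaching a utility level is a function of the level times a function of the prices. When the first factor is continuous and strictly increasing on the attainable levels, we give a convex program that captures exactly the equilibria, with rationing by lottery allowed at exact affordability thresholds. Equilibria exist, and utilities are unique up to two adjacent levels. For indivisible requests, we compute an exact equilibrium in polynomial time and remove the lotteries at a clearing error of at most $2R$ requests per resource, where $R$ is the number of resource types. Conversely, a service can be represented by an additive term in the Eisenberg–Gale objective only if it is scalable. Moreover, admitting copies of any one non-scalable service with a rational finite or polyhedral menu allows disconnected sets of equilibrium prices and makes equilibrium computation PPAD-hard.

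## I. Introduction

A fog platform divides the CPU, memory and bandwidth of many small fog nodes (FNs) among competing services. Nguyen, Le and Bhargava [1] model this task as a Fisher market in which budgets express priorities. A service has a limited number of requests, so its utility is satiated and some market equilibria (ME) waste resources. Their main result [1, Theorem 3.4] identifies the non-wasteful and frugal ME with the optimal solutions of a capped Eisenberg–Gale (EG) program. It also shows that such equilibria exist and have unique utilities. Similar theorems are known for capped linear, Leontief and CES utilities [2], [3].

In these results the utility is concave and grows in proportion to the allocation until it reaches a single cap. Many fog services behave differently. A container is placed whole or not at all, a deployment may be useless below a minimum size, and quality may come in tiers. Such a utility has many plateaus and jumps between them. Other services have concave utilities but several demand limits, for example one per area. This raises the question of which services the theorem can accommodate.

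The answer depends on the cost of reaching a utility level, and concavity plays no part in it. Our contributions are as follows.

- *Convex program.* We extend the theorem of [1] to all scalable services that satisfy a mild regularity condition (Theorem 3.2). The logarithm in the EG objective is replaced by a function built from the set of attainable utility levels. For the services of [1], we recover their program and their theorem.

- *Indivisible requests.* Here the objective is a budget-weighted sum of harmonic numbers. We compute an exact rational ME, possibly with lotteries, in polynomial time, even when demand limits are written in binary. We then round it to a deterministic allocation whose clearing error does not depend on the numbers of services and FNs (Theorem 3.3).

- *Exact domain.* Among all services with compact menus, the scalable ones are precisely those that can be represented by an additive term in the EG objective (Theorem 4.1).

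- *Hardness outside the domain.* Add copies of any one non-scalable service with a rational finite or polyhedral menu to the model of [1]. Then the equilibrium prices can form a disconnected set, which excludes convex programs of every form, and finding an ME is PPAD-hard (Theorem 4.3).

Section II sets up the model, Section III gives the convex program, and Section IV gives the converse results. Section V discusses earlier work and Section VI concludes. The longer proofs are in the Appendix.

## II. System Model and Problem Formulation

### A. System Model

There are $N$ services, $M$ FNs and $R$ resource types. A *resource* is a pair $k=(j,r)$ of an FN and a type, so there are $K=MR$ resources. Their capacities form a vector $C>0$ and their prices a vector $p\ge0$. Service $i$ has a budget $B_i>0$. We drop the index $i$ when discussing a single service.

### B. Service Utility Model

A *configuration* is a pair $(a,v)\in\mathbb R_+^K\times\mathbb R_+$, meaning that the bundle $a$ provides the utility level $v$. A service is described by a compact set $A$ of configurations, called its *menu*. We assume that $(0,0)\in A$, that no other configuration has the zero bundle, and that some configuration has a positive level. The utility of a bundle $x$ is
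$$u(x)=\max\{v:(a,v)\in A,\ a\le x\}.$$

Let $Y$ be the compact set of levels that occur in $A$, and let $D=\max Y$ be the utility limit. The *expenditure function* is
$$e(p,v)=\min\{p\cdot a:(a,v')\in A,\ v'\ge v\},\qquad 0\le v\le D. \tag{1}$$
It is concave and Lipschitz in $p$, nondecreasing in $v$, and positive when $p>0$ and $v>0$.

**Definition 2.1.** A service is *scalable* if there are nonnegative functions $\tau$ and $q$ such that $e(p,v)=\tau(v)q(p)$ for all $p\ge0$ and $v\in[0,D]$. It is *regularly scalable* if, in addition, $\tau$ is continuous and strictly increasing on $Y$.

Equilibria depend only on the order of the levels. For a regularly scalable service, we therefore relabel $v$ as $\tau(v)$ and assume
$$e(p,v)=v\,q(p)\qquad(v\in Y). \tag{2}$$

In the following examples, a service has a set of admissible FNs and a nonzero base demand vector $(a_{j,1},\dots,a_{j,R})\ge0$ at each of them. Placing $y_j$ requests at FN $j$ uses $y_ja_{j,r}$ units of resource $(j,r)$, and the level is $\sum_jy_j$.

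1. *Basic services.* All real $y\ge0$ with $\sum_jy_j\le D$ are allowed. These are the services of [1].
2. *Indivisible requests.* The $y_j$ and $D$ are integers. The utility is $\min\{D,\sum_j\lfloor\min_r x_{j,r}/a_{j,r}\rfloor\}$.
3. *Tiers and minimum sizes.* The total $\sum_jy_j$ must lie in a given compact set $Y\ni0$, such as $\{0\}\cup[D/2,D]$.

All three satisfy (2) with $q(p)=\min_j\sum_rp_{j,r}a_{j,r}$. More generally, any menu $\{(va,v):v\in Y,\ a\in S\}$, with $S$ compact and $0\notin S$, is regularly scalable. This covers requests that span several FNs.

For a non-scalable example, take a service with one request in each of two areas, served by different resources. Then $e(p,1)=\min\{p_1,p_2\}$, whereas $e(p,2)=p_1+p_2$.

### C. Resource Allocation Problem

A configuration $(a,v)\in A$ is a *frugal choice* at prices $p$ if

- (F1) $p\cdot a\le B$;
- (F2) $p\cdot a=e(p,v)$;
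- (F3) every configuration with a level above $v$ costs at least $B$.

The cheapest of the best affordable configurations is always a frugal choice. Condition (F3) also permits a service to be *rationed*, that is, denied a better configuration that costs exactly $B$. Some rule of this kind is needed for indivisible requests. If two identical services with equal budgets compete for room for one request, no price clears the market without it.

An *allocation* gives each service a finitely supported lottery $\nu_i$ on $A_i$, which may also be read as time-sharing. Let $x_i$ be its mean bundle. The allocation is *feasible* if $\sum_ix_i\le C$. It is non-wasteful in the sense that a service receives only the resources of the configuration it runs.

**Definition 2.2.** A pair $(p,\nu)$ is a *non-wasteful and frugal ME*, or simply an ME, if $\nu$ is feasible and the following conditions hold.

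- *Service satisfaction:* every $\nu_i$ is supported on frugal choices at $p$.
- *Market clearing:* $p\cdot(C-\sum_ix_i)=0$.

For a basic service, (F1)–(F3) say that it uses only its cheapest FNs and either spends its budget or reaches its limit. It is never rationed. Its frugal choices form a convex set, so a lottery can be replaced by its mean. Hence Definition 2.2 agrees with the notion of [1] on the model of [1].

## III. Centralized Solution Approach

### A. A Generalized Eisenberg–Gale Program

For a compact set $Y$ with minimum $0$ and maximum $D>0$, define
$$\lceil t\rceil_Y=\min\{v\in Y:v\ge t\},\qquad L_Y(y)=-\int_y^D\frac{dt}{\lceil t\rceil_Y}. \tag{3}$$
The function $L_Y:[0,D]\to[-\infty,0]$ is continuous, concave and strictly increasing, and it is finite for $y>0$. It is affine between *adjacent* levels, meaning two points of $Y$ with no point of $Y$ between them.

If $Y=[0,D]$, then $L_Y(y)=\ln(y/D)$. If $Y=\{0,1,\dots,D\}$, then $L_Y(v)=1+\frac12+\dots+\frac1v$ on $Y$, up to a constant.

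Our program is
$$\underset{\nu}{\text{maximize}}\ \ W(\nu)=\sum_iB_i\,\mathbb E_{\nu_i}[L_{Y_i}(v)]\qquad\text{subject to}\quad\sum_ix_i\le C. \tag{4}$$
Its Lagrangian dual is to minimize, over $p\ge0$,
$$\Phi(p)=p\cdot C+\sum_i\psi_i(p),\qquad\psi_i(p)=\max_{(a,v)\in A_i}\big(B_iL_{Y_i}(v)-p\cdot a\big). \tag{5}$$

For Examples 1–3, program (4) takes the explicit form
$$\begin{aligned}\underset{y\ge0}{\text{maximize}}\quad&\sum_iB_i\,L_{Y_i}\Big(\sum_jy_{i,j}\Big)\\ \text{subject to}\quad&\sum_jy_{i,j}\le D_i\ \ \forall i,\qquad\sum_ia_{i,j,r}\,y_{i,j}\le C_{j,r}\ \ \forall j,r.\end{aligned} \tag{6}$$
Indeed, by Jensen's inequality, a lottery is worth at most the value in (6) of its mean placement. Conversely, given $y_i\neq0$, draw a level with mean $\sum_jy_{i,j}$ from the one or two nearest points of $Y_i$ on either side. Independently, place all requests at one FN chosen with probability proportional to $y_{i,j}$. This lottery has mean placement $y_i$ and the same value. For basic services, (6) is the program of [1].

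### B. Centralized Solution

The key step is to express the budget-constrained choice as an unconstrained maximization.

**Lemma 3.1.** *Let $q\ge0$. A point $v\in Y$ maximizes $f(v)=BL_Y(v)-qv$ over $Y$ if and only if*
$$qv\le B\qquad\text{and}\qquad qv'\ge B\ \text{ for all }v'\in Y\text{ with }v'>v. \tag{7}$$
*There are at most two such points, and if there are two they are adjacent. For a service satisfying (2), the frugal choices at $p$ are exactly the maximizers in (5).*

*Proof.* We have $f(v')-f(v)=\int_v^{v'}(B/\lceil t\rceil_Y-q)\,dt$. Under (7), the integrand is nonnegative for $t\le v$ and nonpositive for $t>v$, so $v$ is a maximizer.

If $qv'<B$ for some $v'>v$ in $Y$, the integrand is positive on $(v,v']$, so $f(v')>f(v)$. If $qv>B$, let $v''=\max(Y\cap[0,B/q])$. The integrand is negative on $(v'',v]$, so $f(v'')>f(v)$. This proves the equivalence.

If $v<v'$ both satisfy (7), then $qv'=B$. A level strictly between them would violate (7) for $v$.

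Finally, put $q=q(p)$. Every configuration satisfies $p\cdot a\ge qv$, so its value in (5) is at most $f(v)$. By (2) and the monotonicity of $L_Y$, we also have $\psi(p)\ge f(v)$ for every $v\in Y$. Hence the maximizers in (5) are the configurations that satisfy $p\cdot a=qv$ and (7). These conditions are (F1)–(F3). ∎

Our main result is the following.

**Theorem 3.2.** *Suppose that every service is regularly scalable.*

1. *A pair $(p,\nu)$ is a non-wasteful and frugal ME if and only if $\nu$ solves (4) and $p$ solves (5).*
2. *An ME exists.*
3. *Across all ME, service $i$ receives at most two utility levels, and these are adjacent in $Y_i$. In particular, its utility is unique if $Y_i$ is an interval.*
4. *A service at a level $v<D_i$ leaves at most $q_i(p)(v^+-v)$ of its budget unspent, where $v^+=\inf\{v'\in Y_i:v'>v\}$. If $Y_i$ is an interval, the service spends its budget or reaches its limit.*
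5. *Every ME is Pareto-optimal when utility lotteries are compared by first-order stochastic dominance.*

*Proof.* See Appendix A. ∎

**Remark 1.** When all services are basic, parts 1–4 are Theorem 3.4 of [1]. In general, one market may mix divisible, indivisible and tiered services.

**Remark 2.** Rationing amounts to an arbitrarily small change of budget. If a service is rationed at level $v$, then $q(p)v<q(p)v^+=B$. Its configuration is then a cheapest utility-maximizing one for every budget in $[q(p)v,B)$.

**Remark 3.** The theorem also holds for markets with utilities $\min\{h_i,D_i\}$, where each $h_i\not\equiv0$ is continuous, concave, nondecreasing and homogeneous of degree one. Take the unbounded menus $\{(a,v):0\le v\le\min\{h_i(a),D_i\}\}$, with an infimum in (1) and a supremum in (5). Lemma 3.1 is unchanged. Program (4) reduces to maximizing $\sum_iB_i\ln u_i(x_i)$ over a compact set, and Slater's condition supplies the prices.

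### C. Indivisible Requests

Program (6) is now piecewise linear, but it has exponentially many pieces when the $D_i$ are written in binary. It can still be solved exactly, and the lotteries can be removed at a small cost.

**Theorem 3.3.** *Suppose that all services are as in Example 2, with rational data written in binary. The following can be computed in polynomial time.*

1. *An exact ME $(p,\nu)$ with rational entries.*
2. *For any rational $\epsilon\in(0,1)$, integer placements $\hat y$ and budgets $\hat B_i\in[(1-\epsilon)B_i,B_i]$ such that each $\hat y_i$ is a cheapest utility-maximizing placement at prices $p$ and budget $\hat B_i$. The load on resource $(j,r)$ is at most $C_{j,r}+\Delta_{j,r}$, and it is at least $C_{j,r}-\Delta_{j,r}$ if $p_{j,r}>0$, where*
$$\Delta_{j,r}=2R\max_ia_{i,j,r}.$$

*Proof.* See Appendix B. ∎

Part 2 is an approximate competitive equilibrium of the kind introduced by Budish [4]. For general preferences, such equilibria are PPAD-hard to compute [5].

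## IV. Limits of the Centralized Approach

### A. Scalability Is Necessary

A different objective might conceivably accommodate further services. Call a function $F:A\to[-\infty,\infty)$ with $F\not\equiv-\infty$ an *EG term* for a service if it has the following property. In every market formed by this service and any basic services, every ME maximizes
$$\mathbb E[F(a,v)]+\sum_{i\text{ basic}}B_i\,\mathbb E[\ln v_i]$$
over the feasible allocations. We do not require $F$ to be concave, continuous or a function of the level alone. Nor do we require every maximizer to be an ME.

**Theorem 4.1.** *A service with an arbitrary compact menu has an EG term if and only if it is scalable.*

*Proof.* See Appendix C. ∎

The proof of necessity uses only equilibria without lotteries or rationing, so it does not depend on those conventions.

### B. Finite and Polyhedral Menus

Finite menus describe arbitrary preferences over finitely many configurations. Polytopes describe piecewise-linear concave utilities with bounded demand. In both cases, a non-scalable service has a range of prices in which its demand reacts to the cost of one bundle by moving in a different direction.

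**Lemma 4.2.** *Let the menu of a non-scalable service be finite or a polytope. There are prices $p^0>0$, a neighborhood $U$ of $p^0$, a mean bundle $x^0$, and linearly independent vectors $g,d$ with $p^0\cdot g=B$, such that the following holds. For $p\in U$, every lottery on frugal choices has a mean bundle of the form $x^0-\theta d$, where $\theta>0$ if $p\cdot g>B$ and $\theta<0$ if $p\cdot g<B$. For rational data, $p^0,x^0,g,d$ can be chosen rational.*

*Proof.* See Appendix D. ∎

Basic services can wire this behavior into a logic gate.

**Theorem 4.3.** *Fix a non-scalable service with rational data whose menu is finite or a polytope. Consider markets formed by basic services and copies of this service, each copy on its own FNs. The number of resource types may grow with the market. Every such market has an ME, and the following statements hold.*

1. *In some market with a single copy, the set of equilibrium prices is disconnected. It is therefore not a continuous image of the solution set of any convex program.*
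2. *It is PPAD-hard to compute an ME, or even the set of resources that have price zero in some ME.*

*Proof.* See Appendix E. ∎

We make no such claim for other menus. For those, Theorem 4.1 excludes only programs of EG form.

## V. Related Work

The EG program [6] was extended to concave homogeneous utilities by Eisenberg [7] and to homothetic quasi-concave utilities by Jain, Vazirani and Ye [8]. Bei, Garg, Hoefer and Mehlhorn [2] treat capped linear utilities, where frugal and non-wasteful demands are called thrifty and modest. Cole et al. [3] treat capped linear, Leontief and CES utilities, and [1] treats capped sums of Leontief functions. All of these results assume convex preferences. The role of homotheticity in aggregating non-satiated demand is classical [9]. Theorem 4.1 is a counterpart that allows satiation, jumps and non-convex preferences.

Harmonic objectives are familiar from discrete allocation. With one resource and unit requests, maximizing (6) over the integers gives Jefferson's apportionment method [10], and harmonic welfare has been studied in fair division [11]. Brânzei, Hosseini and Miltersen [12] study exact equilibria for indivisible perfect complements. Convexifying demand and perturbing budgets follows Budish [4]. Our rounding uses the method of Beck and Fiala [13]. Clearing bounds that hold good by good also appear in the work of Nguyen, Teytelboym and Vardi [14].

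Another route to tractability is to disperse the budgets, as in Hildenbrand [15]. T. Nguyen [16] recently characterized an assignment equilibrium with uniformly random budgets by a convex quadratic program. Our budgets are deterministic, as in [1].

PPAD-hardness is known for specific classes, such as linear utilities with a separate cap for each good [2], [17]. The closest generic result that we know is due to Chen, Paparas and Yannakakis [18], who derive hardness for exchange markets from any non-monotone market together with linear utilities. Theorem 4.3 concerns Fisher markets and needs only one non-scalable service type. Its use of auxiliary buyers to constrain prices follows the idea of price-regulating markets [19].

## VI. Conclusion

The convex-program description of frugal equilibria rests on one property: the cost of a utility level separates into a level factor and a price factor. Under a mild regularity condition, this property gives existence, uniqueness up to adjacent levels, and a convex program, including for indivisible requests. Without it there is no EG term, and for finite or polyhedral menus there is no convex program valid for all markets. We leave open the best dependence on $R$ in Theorem 3.3.

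## Appendix

### A. Proof of Theorem 3.2

For $p\ge0$ and feasible $\nu$,
$$\Phi(p)-W(\nu)=p\cdot\Big(C-\sum_ix_i\Big)+\sum_i\mathbb E_{\nu_i}\big[\psi_i(p)-B_iL_{Y_i}(v)+p\cdot a\big]. \tag{8}$$
Every term on the right is nonnegative. By Lemma 3.1, all of them vanish exactly when $(p,\nu)$ is an ME.

*Existence.* Each service has a configuration with $L_{Y_i}(v)$ finite and $a\le C/(2N)$. If $L_{Y_i}(0)$ is finite, take $(0,0)$. Otherwise $Y_i$ contains arbitrarily small positive levels, and (2) at the all-ones price vector gives arbitrarily small bundles with positive levels.

Using these configurations in (5) gives $\Phi(p)\ge p\cdot C/2-\text{const}$. So the finite convex function $\Phi$ has a minimizer $p^*$ on $\mathbb R_+^K$.

Near $p^*$, the maximum defining $\psi_i$ can be restricted to a compact set on which $L_{Y_i}$ is finite and continuous. By Danskin's formula, $-\partial\psi_i(p^*)$ is the convex hull of the maximizing bundles. The optimality condition at $p^*$ therefore gives points $x_i$ in these convex hulls with
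$$C-\sum_ix_i\ge0,\qquad p^*\cdot\Big(C-\sum_ix_i\Big)=0.$$
By Lemma 3.1, the corresponding lotteries form an ME. This proves part 2.

*Characterization.* By (8) and part 2, the optimal values of (4) and (5) are finite and equal. Hence (8) vanishes exactly for pairs of optimal solutions. This proves part 1.

*Remaining parts.* By part 1, every equilibrium allocation forms an ME with the same vector $p^*$. All its levels thus satisfy (7) for $q=q_i(p^*)$, and part 3 follows from Lemma 3.1. Condition (7) gives $q_i(p)v^+\ge B_i$, which is part 4. Since each $L_{Y_i}$ is strictly increasing, a feasible Pareto improvement would strictly increase $W$. This proves part 5. ∎

### B. Proof of Theorem 3.3

*Part 1.* Write $\bar y_i=\sum_jy_{i,j}$. A feasible $y$ is optimal for (6) exactly when the following Karush–Kuhn–Tucker system has a solution $(p,q)\ge0$:
$$\begin{aligned}&q_i\le\textstyle\sum_rp_{j,r}a_{i,j,r}\ \text{ for admissible }j,\text{ with equality if }y_{i,j}>0;\\ &q_i\lceil\bar y_i\rceil\le B_i,\qquad q_i(\lfloor\bar y_i\rfloor+1)\ge B_i\ \text{ if }\bar y_i<D_i;\\ &p_{j,r}=0\ \text{ if resource }(j,r)\text{ has slack.}\end{aligned} \tag{9}$$
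For fixed $y$, this is a linear system of polynomial size.

Let $P^*$ be the optimal set of (6). By Theorem 3.2(3), there are integers $0\le k_i<D_i$ such that $k_i\le\bar y_i\le k_i+1$ throughout $P^*$. Hence $P^*$ is the optimal face of a linear program of polynomial size: add these bounds to (6) and use the objective $\sum_iB_i\bar y_i/(k_i+1)$. We do not know the $k_i$, but we obtain an a priori polynomial bound on the encoding length of inequalities describing $P^*$.

We can separate any rational $y$ from $P^*$ in polynomial time. If $y$ is infeasible, return a violated constraint. If it is feasible and (9) is solvable, then $y\in P^*$. Otherwise, the vector with entries $\gamma_{i,j}=B_i/\max\{1,\lceil\bar y_i\rceil\}$ is a supergradient at a non-optimal point. So $\gamma\cdot(y^*-y)>0$ for all $y^*\in P^*$.

For a rational polyhedron with a known bound on the encoding length of its inequalities, strong separation yields exact linear optimization in oracle-polynomial time [20, Theorem 6.4.9]. We thus find a rational $y\in P^*$. System (9) gives $p$, and the construction after (6) gives $\nu$.

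*Part 2.* Add a variable $y_{i,0}=\lceil\bar y_i\rceil-\bar y_i$, so that the variables of each service have an integer sum. Call a variable *floating* if it is not an integer. Call an FN *active* if more than $2R$ of its variables are floating.

Suppose that $n>0$ variables are floating. We preserve the sum of each service that has a floating variable, and the $R$ loads of each active FN. Such a service has at least two floating variables, so the sums give at most $n/2$ equations. The loads give fewer than $n/2$ equations. Some nonzero change of the floating variables therefore preserves them all. Move in this direction until a variable becomes an integer, and repeat. Taking each step to a vertex of the polytope defined by these equations and the unit intervals of the floating variables keeps all encoding lengths polynomial.

The loads of an FN are unchanged while it is active. Afterwards, at most $2R$ of its variables move, each by less than one. Together with feasibility and market clearing for $y$, this gives the load bounds.

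Variables equal to zero never move, so only cheapest FNs are used. Each final total is $\lfloor\bar y_i\rfloor$ or $\lceil\bar y_i\rceil$. By (9), each $\hat y_i$ is a frugal choice. Keep the budgets of unrationed services, and lower the others slightly as in Remark 2. ∎

### C. Proof of Theorem 4.1

*Sufficiency.* Let $e=\tau q$, let $Y'$ be the closure of $\tau(Y)$, and put $F(a,v)=BL_{Y'}(\tau(v))$. Every configuration satisfies $p\cdot a\ge\tau(v)q(p)$. A frugal choice has equality, and its value $\tau(v)$ satisfies (7) for $Y'$. By Lemma 3.1, it maximizes $F(a,v)-p\cdot a$. Identity (8), with $F$ as the term of this service, shows that every ME is optimal.

*Necessity.* Let $F$ be an EG term. By a *best choice* we mean a cheapest configuration among the affordable ones of highest level.

*Step 1: a potential for the demand.* Let $(a,v)$ be a best choice at $p>0$. Give resource $k$ the capacity $T+a_k$. For each $k$, add a basic service that needs one unit of resource $k$ per request, with budget $Tp_k$ and a limit above the capacity. Prices $p$ give an ME in which each added service receives $T$ units. Hence, for any $(a',v')\in A$ and large $T$,
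$$F(a,v)\ge F(a',v')+\sum_kTp_k\ln\Big(1+\frac{a_k-a'_k}{T}\Big).$$
Letting $T\to\infty$ shows that $(a,v)$ maximizes $F-p\cdot a$. The function
$$\psi(p)=\sup_{(a,v)\in A}\big(F(a,v)-p\cdot a\big)$$
is therefore finite and convex on $p>0$, and so it is locally Lipschitz.

Let $p(t)>0$ be a locally Lipschitz path, and let $a$ be the bundle of a best choice at $p(t_0)$. Then $\psi(p(t))+p(t)\cdot a$ is minimized at $t_0$. Thus, for almost every $t_0$,
$$(\psi\circ p)'(t_0)=-a\cdot p'(t_0). \tag{10}$$

*Step 2: the potential is constant where a given level is just affordable.* Fix $v\in(0,D]$ and let $S_v=\{p>0:e(p,v)=B\}$. Any two points of $S_v$ are joined by a Lipschitz path $p(t)$ in $S_v$, obtained by rescaling the segment between them.

A best choice at $p(t_0)$ has level at least $v$. Its bundle therefore satisfies $p(t)\cdot a\ge B$ for all $t$, with equality at $t_0$. So $a\cdot p'(t_0)=0$ for almost every $t_0$. By (10), $\psi$ takes a constant value $c(v)$ on $S_v$.

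*Step 3: these constants determine all cost ratios.* Fix $p>0$ and $0<v<D$. Put $r(w)=e(p,w)$ and $I=[r(v),r(D)]$, and let $E$ be the closure of $r([v,D])$. Define $\varphi(t)=\psi(Bp/t)$ on $I$. By Step 2, $\varphi(r(w))=c(w)$.

For $t\in I$, a best choice at prices $Bp/t$ satisfies
$$p\cdot a=\max\{r(w):r(w)\le t\}.$$
This equals $\max(E\cap[0,t])$ unless $t\in E\setminus r([v,D])$. The exceptional set is countable, because its points are one-sided limits at discontinuities of the monotone function $r$. By (10),
$$\varphi'(t)=\frac{B\max(E\cap[0,t])}{t^2}\qquad\text{for almost every }t\in I. \tag{11}$$

So $\varphi$ is Lipschitz and strictly increasing on $I$. It maps $E$ onto the closure $\Gamma$ of $c([v,D])$, and it maps the gaps of $E$ onto the gaps of $\Gamma$. The set $\Gamma$ does not depend on $p$.

By (11), the Lebesgue measure of $\Gamma$ is $|\Gamma|=B\int_Edt/t$. Also by (11), a gap $(r_1,r_2)$ of $E$ is mapped to a gap $J$ of length $|J|=B(1-r_1/r_2)$. Splitting $\int_Idt/t$ over $E$ and its gaps gives
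$$\ln\frac{e(p,D)}{e(p,v)}=\frac{|\Gamma|}{B}-\sum_{\text{gaps }J\text{ of }\Gamma}\ln\Big(1-\frac{|J|}{B}\Big).$$
The right side does not depend on $p$. Hence $e(p,v)=\tau(v)e(p,D)$ for all $p>0$, and by continuity for all $p\ge0$. The cases $v=0$ and $v=D$ are immediate. ∎

### D. Proof of Lemma 4.2

We first exclude finitely many hyperplanes so that, for every remaining $p>0$ and every $v$, the minimizing bundle $a(p,v)$ in (1) is unique. We call these prices *generic*.

For a finite menu, require distinct bundles to have distinct costs. The *corners* at $p$ are the distinct values of $a(p,v)$, in order of increasing $v$.

For a polytope, shrinking toward $(0,0)$ shows that a minimizer in (1) has level exactly $v$. If it lies in the relative interior of a face, then $p\cdot z=0$ for every direction $(z,0)$ of that face. For each face that has such a nonzero direction, fix one and exclude $p\cdot z=0$. Every minimizer then lies at a vertex or on an edge along which the level varies. The minimizer is unique, since otherwise the midpoint of two minimizers would lie in the relative interior of an excluded face. As $v$ grows, the minimizers trace the edge path of a parametric linear program. The *corners* are the bundles at its vertices. Here $e(p,\cdot)$ is continuous and convex, vanishes only at $0$, and is therefore strictly increasing.

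In both cases, the first corner is $0$ and the others are nonzero. Suppose that consecutive corners are linearly dependent for every generic $p$. Then, for each such $p$, all bundles $a(p,v)$ lie on one ray. Since $\nabla_pe(p,v)=a(p,v)$ and $e(p,v)=p\cdot a(p,v)$, the ratio $e(p,v)/e(p,D)$ has zero gradient at generic prices. It is thus constant on each of finitely many cells, and by continuity on all of $p>0$. The service would be scalable.

Hence some generic $p^0$ has consecutive corners $a',a$ that are linearly independent. Put $x^0=(a+a')/2$ and $d=a-a'$.

*Finite menu.* Put $g=a$ and rescale $p^0$ so that $p^0\cdot g=B$. Near $p^0$ the corners are unchanged, $a'$ costs less than $B$, and all corners after $a$ cost more than $B$. By (F2), a frugal bundle is a corner. By (F1) and (F3), it is $a'$ or $a$. It must be $a'$ if $p\cdot g>B$, and it must be $a$ if $p\cdot g<B$. These cases give $\theta=1/2$ and $\theta=-1/2$.

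*Polytope.* Put $g=x^0$ and rescale $p^0$ so that $p^0\cdot g=B$. Each of $a',x^0,a$ is the unique optimum of a linear program at its own level, and it remains so near $p^0$. By convexity of $e(p,\cdot)$, the whole edge remains optimal. Also $p\cdot a'<B<p\cdot a$ near $p^0$. The only frugal choice is then the point of this edge that costs $B$. Hence $\theta=(p\cdot g-B)/(p\cdot d)$, where $p\cdot d>0$.

In both cases $g$ and $d$ are independent. The pair of consecutive corners persists near $p^0$, so for rational data we can take $p^0$ rational before rescaling. ∎

### E. Proof of Theorem 4.3

*Existence.* For finite and polyhedral menus, the frugal choices have a closed graph in $p$. For polytopes this uses the joint continuity of $e$. The set $X(p)$ of total mean bundles is therefore nonempty, convex and uniformly bounded, and it has a closed graph.

Take $P>\sum_iB_i/\min_kC_k$. Apply Kakutani's theorem to the correspondence
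$$(p,x)\mapsto\Big(\arg\max_{p'\in[0,P]^K}p'\cdot(x-C)\Big)\times X(p).$$
At a fixed point, $x_k>C_k$ would force $p_k=P$, and total spending would exceed the total budget. Also, $x_k<C_k$ forces $p_k=0$. So the fixed point gives an ME.

*The source problem.* We reduce from Pure-Circuit, which is PPAD-complete [21]. An instance has $m$ variables, each the output of exactly one gate, and each gate involves three distinct variables. One must assign values in $\{0,1,\bot\}$ that satisfy all gates.

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Create a *control FN* with two resources $\alpha^+,\alpha^-$ for each variable $\alpha$. Pad the other FNs with unused resource types. Let $z$ be the vector of control prices, and put
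$$\sigma_\alpha=z_\alpha^++z_\alpha^-,\qquad s_\alpha=z_\alpha^+-z_\alpha^-,\qquad\bar\sigma=\frac1m\sum_\alpha\sigma_\alpha.$$

Attach a linear form $\ell_\alpha(z)$ to each variable. The output $\alpha$ of a NOR gate with inputs $\beta,\beta'$ gets $\ell_\alpha=-s_\beta-s_{\beta'}-\sigma_\alpha$. The two outputs of a PURIFY gate with input $\beta$ get $s_\beta+\sigma_\beta/2$ and $s_\beta-\sigma_\beta/2$. We will build a market in which every ME satisfies, for all $\alpha$,
$$|\sigma_\alpha-1|\le\tfrac14,\qquad\ell_\alpha\ge\tfrac14\Rightarrow z_\alpha^-=0,\qquad\ell_\alpha\le-\tfrac14\Rightarrow z_\alpha^+=0. \tag{12}$$

Assign $1$ to $\alpha$ if $z_\alpha^-=0$, assign $0$ if $z_\alpha^+=0$, and assign $\bot$ otherwise. Under (12), this solves the instance. For a NOR gate, two inputs equal to $0$ give $\ell_\alpha\ge1/4$, and an input equal to $1$ gives $\ell_\alpha\le-1/4$. For a PURIFY gate, one of the two forms has absolute value at least $3/8$. If $s_\beta=\pm\sigma_\beta$, both do, with the sign of $s_\beta$.

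*Construction.* Take the data of Lemma 4.2. Choose rational vectors $\delta,\delta'$ with
$$\delta\cdot g=1,\qquad\delta\cdot d=0,\qquad\delta'\cdot g=0,\qquad\delta'\cdot d=-1.$$
The intended prices for copy $\alpha$ of the service are
$$\pi^\alpha(z)=\bar\sigma p^0+\varepsilon(\ell_\alpha\delta+s_\alpha\delta').$$
This map is linear in $z$, so $\pi_k^\alpha(z)=z\cdot b_{\alpha,k}$ for some vectors $b_{\alpha,k}$.

Put $\rho=\min\{1/4,\varepsilon/(8B)\}$. Choose a rational $\varepsilon>0$ of order $1/m$, small enough that all $b_{\alpha,k}$ are strictly positive and that $\pi^\alpha(z)\in U$ whenever $z\ge0$ and all $|\sigma_\beta-1|\le\rho$. Let $b_{\max}$ be the largest entry of the $b_{\alpha,k}$. Let $\Lambda$ be an integer that exceeds every coordinate of every bundle in the menu, and let $K$ be the number of resources of one copy. Put $\kappa=mK\Lambda b_{\max}$, and let $T$ be the least integer above $\max\{B,\kappa(1+\rho)/\rho\}$.

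The market has three kinds of services.

- *Copies.* For each $\alpha$, there is a copy of the given service. It has its own resources $(\alpha,k)$, each of capacity $\Lambda$.
- *Converters.* For each $(\alpha,k)$, there is a basic service whose requests need either one unit of $(\alpha,k)$ or the control bundle $b_{\alpha,k}$. Its limit is $2\Lambda$ and its budget is $4m\Lambda b_{\max}$.
- *Anchors.* For each $\alpha$, there is a basic service whose requests need one unit each of $\alpha^+$ and $\alpha^-$. Its budget is $T$, and its limit exceeds all capacities.

The capacity vector of the control resources is $T\mathbf 1+\sum_{\alpha,k}(\Lambda+x_k^0)b_{\alpha,k}$. The construction has polynomial size.

*Analysis.* Consider any ME, and let $x^\alpha$ be the mean bundle of copy $\alpha$. Converter $(\alpha,k)$ spends at most
$$2\Lambda\min\{p_{\alpha,k},z\cdot b_{\alpha,k}\}\le\Lambda(p_{\alpha,k}+z\cdot b_{\alpha,k}).$$
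Total spending equals the value of all capacities. Subtracting the converters' spending gives $T\sum_\alpha\sigma_\alpha\le m(B+T)$, so $\sum_\alpha\sigma_\alpha\le2m$. Every converter can therefore afford its limit, and it serves $2\Lambda$ requests.

If $p_{\alpha,k}<z\cdot b_{\alpha,k}$, the converter would exceed the capacity of $(\alpha,k)$. If $p_{\alpha,k}>z\cdot b_{\alpha,k}$, that resource would have a positive price and a load $x^\alpha_k<\Lambda$. Hence copy $\alpha$ faces exactly the prices $\pi^\alpha(z)$.

No anchor can reach its limit. So $\sigma_\alpha>0$, and anchor $\alpha$ serves $T/\sigma_\alpha$ requests. It follows that all prices $\pi^\alpha_k(z)$ are positive and that these resources are sold out. Converter $(\alpha,k)$ thus serves $\Lambda+x_k^\alpha$ requests at the control FN. The excess demand for $\alpha^\pm$ is
$$\frac T{\sigma_\alpha}-T+\eta_{\alpha^\pm},\qquad\text{where}\quad\eta=\sum_{\beta,k}(x_k^\beta-x_k^0)\,b_{\beta,k},\quad\|\eta\|_\infty\le\kappa. \tag{13}$$
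At least one of $\alpha^+,\alpha^-$ has a positive price, and hence zero excess demand. By the choice of $T$, this gives $|\sigma_\alpha-1|<\rho$.

Lemma 4.2 now applies, so $x^\alpha=x^0-\theta_\alpha d$. With the $\theta_\beta$ held fixed, we have the identity of linear forms in $z$
$$z\cdot\eta=-\sum_\beta\theta_\beta\,\pi^\beta(z)\cdot d=\sum_\beta\theta_\beta\big(\varepsilon s_\beta-\bar\sigma\,p^0\cdot d\big).$$
Comparing coefficients gives
$$\eta_{\alpha^+}-\eta_{\alpha^-}=2\varepsilon\theta_\alpha. \tag{14}$$

If $\ell_\alpha\ge1/4$, then
$$\pi^\alpha(z)\cdot g=\bar\sigma B+\varepsilon\ell_\alpha\ge B-\varepsilon/8+\varepsilon/4>B,$$
so $\theta_\alpha>0$. By (13) and (14), the excess demand for $\alpha^-$ is strictly below that for $\alpha^+$, which is at most zero. Hence $z_\alpha^-=0$. The case $\ell_\alpha\le-1/4$ is symmetric. This proves (12), and with it part 2.

*Disconnectedness.* Use the same construction with $m=1$ and $\ell=s$. By (12), every ME has $|s|<1/4$ or $|s|=\sigma\ge3/4$. It remains to show that both $s=\sigma$ and $s=-\sigma$ occur.

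Set $z=(\sigma,0)$ with $\sigma\in[1-\rho,1+\rho]$, and give the copy the prices $\pi(z)$. The converters are indifferent between their two options and can afford their limits. Let them absorb the unused capacity of the copy's resources.

The possible excess demands (13) for $\alpha^+$ form a bounded correspondence in $\sigma$, with nonempty interval values and a closed graph. By the choice of $T$, they are positive at $1-\rho$ and negative at $1+\rho$. So the value zero occurs at some $\sigma$. There $\ell\ge3/4$, hence $\theta>0$, and (14) shows that the free resource $\alpha^-$ is in excess supply. This is an ME with $s=\sigma$. The choice $z=(0,\sigma)$ gives an ME with $s=-\sigma$ in the same way. This proves part 1. ∎
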